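# A Short Privacy Proof for Approximate Minima Perturbation

Claude

*Autonomous unpublished manuscript*

***Abstract*—Approximate Minima Perturbation (AMP), due to Iyengar, Near, Song, Thakkar, Thakurta and Wang, performs private convex optimization with an inexact solver. We give a short proof of its privacy for the full class of losses it was designed for: convex, Lipschitz, smooth losses on $\mathbb R^p$ with a continuous Hessian of rank at most $k\le p$. The proof integrates one pointwise inequality between three densities. It uses no tail estimate, no composition theorem, and no assumption that the model is linear.**

The bound holds for all noise scales. It yields the original $(\epsilon,\delta)$ guarantee, with the original constants, under two conditions on the privacy budget: $\epsilon$ is not very large, and the share spent on output noise is not too large. We show that the original calibration can fail if either condition is dropped.

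## I. Introduction

Objective perturbation [2], [3] trains a private model by adding a random linear term to a regularized loss and publishing the minimizer. Numerical solvers only come close to that minimizer. Iyengar et al. [1] addressed this with AMP, which stops once the gradient is small and then adds noise to the result. Their main theorem states that AMP satisfies differential privacy (DP), whichever solver is used.¹

### A. The Standard Argument and its Difficulty

The density of the exact minimizer is a Gaussian factor times a Jacobian determinant. The argument of [3], which [1] follows, compares these factors separately on neighboring datasets. The Gaussian comparison needs a tail bound for the inner product of the noise with a difference of two gradients.

Those gradients are evaluated at the minimizer, which depends on the noise, so the inner product need not be Gaussian. This gap was found by Redberg, Koskela and Wang [4] and by Agarwal et al. [5]. The repair in [4] assumes a generalized linear model (GLM). For general losses, the required tail bound is false (Appendix C).

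### B. Our Approach

Let $P$ and $Q$ be the densities of the exact minimizer on neighboring datasets. We show that $P^{1+t}Q^{-t}$ is at most a constant times a third probability density, obtained by running objective perturbation on an auxiliary objective. Privacy follows by integration. The contributions are:

- A short, self-contained privacy proof for AMP, covering all the losses, solvers and noise scales described in Section IV (Theorem 1).
- The guarantee of [1] with its original calibration, under two budget conditions (Corollary 1). Neither constant in these conditions can be increased (Proposition 1). In particular, the original statement is false for unrestricted budgets.
- A short proof of the accompanying utility bound (Theorem 2).

¹ The copy of [1] available to us lacks the pages containing its Algorithm 1 and Theorem 1. Their statements, the calibration (3), and the outline of the original proof are reproduced from memory. They are consistent with the experimental section and appendix of [1]. Our Theorem 1 does not depend on the calibration.

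## II. Related Work

The change of variables from the noise to the minimizer is due to Chaudhuri, Monteleoni and Sarwate [2]. Kifer, Smith and Thakurta [3] introduced the Gaussian version. The device of revealing the exact minimizer in the analysis of AMP comes from [1].

The closest work is [4], which gives Rényi DP bounds for objective perturbation and AMP on GLMs. Our treatment of the output noise follows theirs, including the factor of two in its sensitivity. Dwork, Tankala and Zhang [6] extend the GLM analysis of objective perturbation to arbitrarily small regularization. Watkins and Arora [7] analyze gradient descent on a perturbed GLM objective, and their bound contains the rank-one case of our logarithmic term. Cortild and Cartis [8] allow general Hessian rank, but use a different, quadratic perturbation. We know of no earlier complete proof of the guarantee of [1] for general losses.

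Deriving DP from a moment of the likelihood ratio is standard [9], [10], [11]. Lemma III.1 is a form of a classical fact about convex hypersurfaces; see Wu [12]. The part we believe to be new is Lemma IV.1.

## III. Preliminaries

Two datasets of size $n$ are *neighbors* if they differ in one entry. An algorithm $M$ is *$(\epsilon,\delta)$-DP* if
$$\Pr[M(D)\in S]\le e^\epsilon\Pr[M(D')\in S]+\delta$$
for all neighbors $D,D'$ and all measurable $S$. For $\delta\in(0,1)$, write $c(\delta)=\sqrt{2\log(1/\delta)}$.

Norms are Euclidean, and $\phi$ is the standard Gaussian density on $\mathbb R^p$. For $t>0$ and $\alpha=1+t$, completing the square gives
$$\phi(a)^{\alpha}\phi(a-u)^{-t}=\phi(a+tu)\,e^{t\alpha\|u\|^2/2}.\tag{1}$$

We use three textbook facts.

- *Change of variables.* If $\Psi$ is $C^2$ and strongly convex on $\mathbb R^p$, then $\nabla\Psi$ is a $C^1$ diffeomorphism of $\mathbb R^p$. Hence, if $Z$ has density $\psi$, then $(\nabla\Psi)^{-1}(Z)$ has density $\psi(\nabla\Psi)\det\nabla^2\Psi$.
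- *Eigenvalue monotonicity.* If $X\preceq Y$ are symmetric, the $i$-th smallest eigenvalue of $X$ is at most that of $Y$.
- *Sard's theorem.* A $C^1$ map $\mathbb R^m\to\mathbb R^m$ whose derivative is everywhere singular has an image of measure zero.

The next lemma is immediate for GLMs and for $k=p$. It is needed only to cover the other losses.

**Lemma III.1.** *If $f:\mathbb R^p\to\mathbb R$ is convex and $C^2$, and $\nabla^2f$ has rank at most $k$ everywhere, then the values of $\nabla f$ lie in an affine subspace of dimension at most $k$.*

*Proof.* Suppose that $k+2$ values of $\nabla f$ are affinely independent. Their differences span a space $W$ of dimension $k+1$, and their projections $a_i$ onto $W$ are the vertices of a full-dimensional simplex in $W$. By convexity, $h=f|_W$ satisfies $h(x)\ge\max_i\langle a_i,x\rangle-\text{const}$.

For any $a$ interior to the simplex, $h(x)-\langle a,x\rangle$ therefore tends to infinity with $\|x\|$. It has a minimizer, at which $\nabla h=a$. So $\nabla h(W)$ has positive measure in $W$. But $\nabla^2h$ is everywhere singular, contradicting Sard's theorem. □

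## IV. Privacy of Approximate Minima Perturbation

Fix $L,\beta>0$ and $k\le p$. Throughout, each loss $\ell(\cdot;d)$ is $C^2$ on $\mathbb R^p$ and satisfies
$$\|\nabla\ell\|\le L,\qquad 0\preceq\nabla^2\ell\preceq\beta I,\qquad \operatorname{rank}\nabla^2\ell\le k.$$
Taking $k=p$ imposes no rank restriction. Let $\mathcal L(\theta;D)=\frac1n\sum_i\ell(\theta;d_i)$.

> **Algorithm 1: Approximate Minima Perturbation [1]**
>
> **Input:** dataset $D$; parameters $\Lambda,\gamma,\sigma_1,\sigma_2>0$.
>
> 1. Draw $b_1\sim\mathcal N(0,\sigma_1^2I)$, and set $\mathcal L_{priv}(\theta)=\mathcal L(\theta;D)+\frac{\Lambda}{2n}\|\theta\|^2+\langle b_1,\theta\rangle$.
> 2. Find $\theta_{approx}$ with $\|\nabla\mathcal L_{priv}(\theta_{approx})\|\le\gamma$.
> 3. Draw an independent $b_2\sim\mathcal N(0,\sigma_2^2I)$, and output $\theta_{out}=\theta_{approx}+b_2$.

The solver in Step 2 may be any measurable function of $D$, $b_1$ and independent coins that meets the gradient bound. Let $\theta_{min}$ be the exact minimizer of $\mathcal L_{priv}$. Since $\mathcal L_{priv}$ is $\Lambda/n$-strongly convex,
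$$\|\theta_{approx}-\theta_{min}\|\le n\gamma/\Lambda.\tag{2}$$

### A. Privacy Guarantee

Define
$$\kappa=\frac\beta\Lambda,\qquad \mu_1=\frac{2L}{n\sigma_1},\qquad \mu_2=\frac{2n\gamma}{\Lambda\sigma_2},\qquad \mu=\sqrt{\mu_1^2+\mu_2^2}.$$

**Theorem 1** (Privacy guarantee)**.** *Under the assumptions above, for every $\delta\in(0,1)$, Algorithm 1 is $(\epsilon^*,\delta)$-DP with*
$$\epsilon^*=k\log(1+\kappa)+\mu^2/2+\mu\,c(\delta).$$

*Proof idea.* Suppose that a loss $f$ in the objective $F$ is replaced by $g$. Identity (1) suggests changing variables along the gradient of $F+t(f-g)$, but this function need not be convex. Adding a multiple of $f+g$ makes it convex. The parallelogram law pays for the addition, because $\nabla(f-g)$ must be small wherever $\nabla(f+g)$ is large.

**Lemma IV.1.** *Let $P,Q$ be the densities of $\theta_{min}$ on neighbors $D,D'$. For every $t>0$, with $\alpha=1+t$, there is a probability density $R$ such that, pointwise,*
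$$P^{\alpha}Q^{-t}\le(1+\kappa)^{kt}\,e^{t\alpha\mu_1^2/2}\,R.$$

*Proof.* Let $D'$ replace the entry $d$ of $D$ by $d'$. Put
$$F=\frac{\sum_i\ell(\cdot;d_i)+\frac\Lambda2\|\cdot\|^2}{n\sigma_1},\qquad f=\frac{\ell(\cdot;d)}{n\sigma_1},\qquad g=\frac{\ell(\cdot;d')}{n\sigma_1}.$$
Denote their Hessians by $H,A,B$, and let $u=\nabla(f-g)$ and $w=\nabla(f+g)$. On $D$ we have $\nabla F(\theta_{min})=-b_1/\sigma_1$, and on $D'$ the same holds for $F-f+g$. Thus
$$P=\phi(\nabla F)\det H,\qquad Q=\phi(\nabla F-u)\det(H-A+B).$$
Since $H-A$ includes the regularizer, both $A$ and $B$ lie between $0$ and $\kappa(H-A)$.

**The third density.** Set
$$s=t-\frac{t}{1+\alpha\kappa},\qquad \nu=\frac{t\kappa}{1+\kappa},\qquad \Psi=F+t(f-g)+s(f+g).$$
The function $\Psi$ is strongly convex, because $\nabla^2\Psi\succeq(1-(t-s)\kappa)H$ and $(t-s)\kappa<1$.

By Lemma III.1, $w$ takes its values in a fixed affine subspace $w_0+V$, with $w_0\perp V$ and $\dim V\le2k$. Let $\Pi$ be the orthogonal projection onto $V$, and let $\psi$ be the density of $\mathcal N(sw_0,I+\nu\Pi)$. Then
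$$R=\psi(\nabla\Psi)\det\nabla^2\Psi$$
is a probability density.

**The Gaussian factor.** Let $z=\nabla F+tu$, so that $\nabla\Psi=z+sw$. Since $s^2/(t\alpha)=t\alpha\kappa^2/(1+\alpha\kappa)^2\le\nu$, Cauchy–Schwarz gives
$$\|z-\Pi z\|^2+\frac{\|\Pi z+s\Pi w\|^2}{1+\nu}\le\|z\|^2+t\alpha\|w\|^2.$$
The left side is the quadratic form in the exponent of $\psi(z+sw)$. Hence
$$\phi(z)\,e^{-t\alpha\|w\|^2/2}\le(1+\nu)^k\,\psi(\nabla\Psi).$$
The parallelogram law gives $\|u\|^2\le\mu_1^2-\|w\|^2$. By (1),
$$\phi(\nabla F)^\alpha\phi(\nabla F-u)^{-t}\le(1+\nu)^k\,e^{t\alpha\mu_1^2/2}\,\psi(\nabla\Psi).\tag{G}$$

**The determinant.** Let $x_i$ and $y_i$ be the eigenvalues, in increasing order, of $H^{-1/2}(A-B)H^{-1/2}$ and $H^{-1/2}(\nabla^2\Psi)H^{-1/2}$. We have
$$-\kappa H\preceq A-B\preceq A\preceq\tfrac{\kappa}{1+\kappa}H.$$
So each $x_i$ lies in $[-\kappa,\frac\kappa{1+\kappa}]$, and at most $\operatorname{rank}A\le k$ of them are positive. Also, $\nabla^2\Psi$ dominates both $H+(t-s)(A-B)$ and $H+t(A-B)$. Therefore $y_i\ge1+(t-s)x_i$ and $y_i\ge1+tx_i$.

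If $x_i\le0$, Bernoulli's inequality $(1-x_i)^\alpha\ge1-\alpha x_i$ yields
$$(1-x_i)^{-t}\le1+\frac{tx_i}{1-\alpha x_i}\le1+(t-s)x_i\le y_i.$$
On $[0,\frac\kappa{1+\kappa}]$, the function $(1-x)^{-t}/(1+tx)$ increases from $1$ to $C=(1+\kappa)^t/(1+\nu)$. So $(1-x_i)^{-t}\le Cy_i$ if $x_i>0$. It follows that
$$(\det H)^\alpha\det(H-A+B)^{-t}=\det H\prod_i(1-x_i)^{-t}\le C^k\det\nabla^2\Psi.\tag{D}$$

Multiplying (G) and (D) cancels the powers of $1+\nu$ and proves the lemma. □

*Proof of Theorem 1.* Fix the solver's coins, since the DP inequality is preserved by averaging over them. Given the dataset, $\theta_{min}$ determines $b_1$. So $\theta_{approx}$ equals $a(\theta_{min})$ on $D$ and $a'(\theta_{min})$ on $D'$, for some functions $a,a'$. By (2), $\|a-a'\|\le\mu_2\sigma_2$ everywhere.

The pair $(\theta_{min},\theta_{out}/\sigma_2)$ has densities
$$\bar P(\theta,\omega)=P(\theta)\,\phi(\omega-a(\theta)/\sigma_2),\qquad \bar Q(\theta,\omega)=Q(\theta)\,\phi(\omega-a'(\theta)/\sigma_2).$$
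Integrating over $\omega$ with (1), and then over $\theta$ with Lemma IV.1, gives
$$\int\bar P^\alpha\bar Q^{-t}\le(1+\kappa)^{kt}e^{t\alpha\mu^2/2}.$$
At every point,
$$\bar P\le e^{\epsilon^*}\bar Q+e^{-t\epsilon^*}\bar P^\alpha\bar Q^{-t},$$
because the second term exceeds $\bar P$ whenever the first is less than $\bar P$. The integral of the second term is at most $\exp(t^2\mu^2/2-t\mu c(\delta))$, which equals $\delta$ for $t=c(\delta)/\mu$. Integrating over the event $\{\theta_{out}\in S\}$ completes the proof. □

### B. The Original Calibration

In [1], the budget is divided into positive parts $\epsilon=\epsilon_1+\epsilon_2$ and $\delta=\delta_1+\delta_2$. One chooses $\epsilon_3>0$ with $0<\epsilon_1-\epsilon_3<1$. With $r=\min\{p,2k\}$, the parameters are
$$\Lambda\ge\frac{r\beta}{\epsilon_1-\epsilon_3},\qquad \sigma_1=\frac{2L}{n}\cdot\frac{1+c(\delta_1)}{\epsilon_3},\qquad \sigma_2=\frac{n\gamma}{\Lambda}\cdot\frac{1+c(\delta_2)}{\epsilon_2}.\tag{3}$$

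**Corollary 1.** *With calibration (3), Algorithm 1 is $(\epsilon,\delta)$-DP provided that*
$$\text{(i)}\ \ \epsilon_2+\epsilon_3\le2\,(1+c(\delta)),\qquad\qquad\text{(ii)}\ \ \epsilon_2\le\tfrac23\,\epsilon_3.$$
*Condition (ii) is unnecessary if $\sigma_2$ is doubled.*

*Proof.* Write $c=c(\delta)$. Since $c(\delta_j)\ge c$, condition (ii) gives
$$(1+c)\mu\le\sqrt{\epsilon_3^2+4\epsilon_2^2}\le\epsilon_2+\epsilon_3.$$
If $\sigma_2$ is doubled, the factor $4$ disappears and (ii) is not needed. By (i), $\mu\le2$, so $\mu^2/2+\mu c\le\epsilon_2+\epsilon_3$. Finally, $k\log(1+\kappa)\le r\kappa\le\epsilon_1-\epsilon_3$. Hence $\epsilon^*\le\epsilon$. □

The two conditions are needed because of the calibration itself, as Appendix B shows.

**Proposition 1.** *With calibration (3), Corollary 1 becomes false if the constant $2$ in (i), or the constant $\frac23$ in (ii), is replaced by any larger number.*

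### C. Utility Guarantee

**Theorem 2** (Utility guarantee)**.** *Under the assumptions of this section, for every fixed $\hat\theta\in\mathbb R^p$,*
$$\mathbb E\,\mathcal L(\theta_{out};D)-\mathcal L(\hat\theta;D)\le\frac{\Lambda\|\hat\theta\|^2}{4n}+\frac{np\sigma_1^2}{4\Lambda}+L\Big(\frac{n\gamma}\Lambda+\sigma_2\sqrt p\Big).$$

Appendix A contains the proof and the resulting rate for the parameters of [1].

## V. Discussion

**The hyperparameter-free variant needs no change.** This variant in [1] has $\epsilon_2=0.01\epsilon$ and $\epsilon_3>0.87\epsilon$, so (ii) holds. The experiments there use $\epsilon\le10$ and $\delta=1/n^2$, for which (i) holds once $n\ge55$. In the tuning grid of [1], only the split $\epsilon_2=\epsilon/2$ falls outside (ii).

**Every budget can be met.** If (i) or (ii) fails, keep $\Lambda$ as in (3) and increase the noise until
$$\mu\le\sqrt{c(\delta)^2+2(\epsilon_2+\epsilon_3)}-c(\delta).$$
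Theorem 1 then gives $(\epsilon,\delta)$-DP.

**Less regularization suffices.** The proof of Corollary 1 only needs $\Lambda\ge k\beta/(\epsilon_1-\epsilon_3)$. When $2k\le p$, this is half the requirement in (3).

## VI. Conclusion

For smooth, Lipschitz, convex $C^2$ losses, the privacy of AMP follows from a comparison with one auxiliary run of objective perturbation. The comparison is pointwise, so the dependence between the noise and the minimizer needs no separate treatment. Under the two budget conditions, it recovers the guarantee of [1] with no loss in the constants.

## References

[1] R. Iyengar, J. P. Near, D. Song, O. Thakkar, A. Thakurta, and L. Wang, "Towards practical differentially private convex optimization," in *IEEE Symposium on Security and Privacy*, 2019.

[2] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, "Differentially private empirical risk minimization," *JMLR*, vol. 12, pp. 1069–1109, 2011.

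[3] D. Kifer, A. Smith, and A. Thakurta, "Private convex empirical risk minimization and high-dimensional regression," in *COLT*, 2012.

[4] R. Redberg, A. Koskela, and Y.-X. Wang, "Improving the privacy and practicality of objective perturbation for differentially private linear learners," in *NeurIPS*, 2023. arXiv:2401.00583.

[5] N. Agarwal, S. Kale, K. Singh, and A. Thakurta, "Differentially private and lazy online convex optimization," in *COLT*, 2023.

[6] C. Dwork, P. Tankala, and L. Zhang, "Differentially private learning beyond the classical dimensionality regime," arXiv:2411.13682, 2024.

[7] A. Watkins and R. Arora, "Differential privacy of gradient descent on perturbed objectives," arXiv:2610.02716, 2026.

[8] D. Cortild and C. Cartis, "Quadratic objective perturbation: Curvature-based differential privacy," arXiv:2605.05905, 2026.

[9] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, and L. Zhang, "Deep learning with differential privacy," in *CCS*, 2016.

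[10] M. Bun and T. Steinke, "Concentrated differential privacy: Simplifications, extensions, and lower bounds," in *TCC*, 2016.

[11] I. Mironov, "Rényi differential privacy," in *CSF*, 2017.

[12] H. Wu, "The spherical images of convex hypersurfaces," *J. Differential Geometry*, vol. 9, pp. 279–290, 1974.

## Appendix

The proofs of Theorem 1 and Corollary 1 use nothing from this appendix.

### A. Proof of the Utility Guarantee

*Proof of Theorem 2.* Let $\lambda=\Lambda/n$ and $v=\hat\theta-\theta_{min}$. Since $\nabla\mathcal L(\theta_{min};D)=-b_1-\lambda\theta_{min}$, convexity gives
$$\mathcal L(\theta_{min};D)-\mathcal L(\hat\theta;D)\le\langle b_1+\lambda\hat\theta,v\rangle-\lambda\|v\|^2\le\frac{\|b_1+\lambda\hat\theta\|^2}{4\lambda}.$$
By (2), moving from $\theta_{min}$ to $\theta_{out}$ adds at most $L(n\gamma/\Lambda+\|b_2\|)$. Take expectations. □

For the rate, take $\hat\theta\ne0$ to be an empirical risk minimizer. As in [1], let $\epsilon_1=\epsilon_2=\epsilon/2$, $\epsilon_3=\max\{\epsilon_1/2,\epsilon_1-0.99\}$ and $\delta_1=\delta_2=\delta/2$. Assume (i), $\delta\le1/2$ and $r\ge1$, and double $\sigma_2$ so that Corollary 1 applies.

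Then $X=\sqrt{p\log(1/\delta)}/\epsilon$ is bounded below by an absolute constant, and the bound of Theorem 2 is
$$O\Big(\frac{\Lambda\|\hat\theta\|^2}{n}+\frac{nE^2}{\Lambda}\Big),\qquad\text{where } E=\frac{L\sqrt r\,X}{n}+\sqrt{L\gamma X}.$$
The choice in [1] is $\Lambda=\Theta(nE/\|\hat\theta\|)$, assumed there to satisfy (3). It gives expected excess empirical risk $O(\|\hat\theta\|E)$.

### B. Limits of the Original Calibration

*Proof of Proposition 1.* Take $p=k=1$ and $\ell(\theta;d)=d\theta$ for $|d|\le L$. Let $D=(L,0,\dots,0)$ and $D'=(-L,0,\dots,0)$. Let the solver return the point with gradient $-\gamma$ on $D$, and the point with gradient $\gamma$ on $D'$. With $\tau=\Lambda\sigma_2/n$,
$$-\frac\Lambda n\theta_{out}\sim\mathcal N\big(\pm(L/n+\gamma),\ \sigma_1^2+\tau^2\big).$$
The two means differ by $\mu_1\sigma_1+\mu_2\tau$. Under (3), $\tau$ is proportional to $\gamma$, while $\sigma_1,\mu_1,\mu_2$ do not depend on $\gamma$. Choose $\gamma$ so that $\tau/\sigma_1=\mu_2/\mu_1$. After an affine map, the output laws are $\mathcal N(\mu,1)$ and $\mathcal N(0,1)$.

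Let $\delta_1=\delta_2=\delta/2$ and $\delta\to0$. Then $c=c(\delta)\to\infty$ and $c(\delta/2)-c\to0$. Suppose that, for some fixed $\zeta>0$ and all small $\delta$,
$$\mu=\Omega(1/c)\qquad\text{and}\qquad\epsilon/\mu-\mu/2\le c-2\zeta.\tag{4}$$
On $S=[\mu+c-\zeta,\infty)$, the log-likelihood ratio of the two laws is at least $\epsilon+\zeta\mu$. Hence
$$\Pr\nolimits_D[S]-e^\epsilon\Pr\nolimits_{D'}[S]\ge(1-e^{-\zeta\mu})\Pr[\mathcal N(0,1)\ge c-\zeta]=\Omega\big(\delta e^{\zeta c/2}/c\big).$$
This eventually exceeds $\delta$, so DP fails. It remains to arrange (4) in each case.

*The constant in (i).* Fix $K>2$. Take $\epsilon_3=K(1+c(\delta/2))$ and $\epsilon_2=\epsilon_1-\epsilon_3=1/c$. For small $\delta$, condition (ii) holds, and $(\epsilon_2+\epsilon_3)/(1+c)\to K$. Since $\mu\ge K$, we have $\epsilon/\mu-\mu/2\le c+1-K/2+o(1)$, which gives (4).

*The constant in (ii).* Fix any $\epsilon_2>\frac23\epsilon_3>0$, so that $m=\sqrt{\epsilon_3^2+4\epsilon_2^2}>\epsilon_2+\epsilon_3$. Fix $\epsilon_1-\epsilon_3\in(0,1)$ small enough that $\epsilon<m$. For small $\delta$, condition (i) holds. Since $c\mu\to m$, we have $\epsilon/\mu-c\to-\infty$, which gives (4). □

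These examples use a specially chosen solver and tolerance. They do not show a privacy violation in the experiments of [1].

### C. Failure of the Separate Tail Bound

The standard argument needs the ratio of Gaussian factors to be at most $e^{\epsilon_3}$ with probability $1-\delta_1$. Fix a budget with $\eta=\epsilon_1-\epsilon_3>\epsilon_3$. Take $n=\beta=1$, $k=p$ and $\Lambda=p/\eta$, and choose $L$ so that (3) gives $\sigma_1=1$. Let the two losses be $f=0$ and $g(\theta)=L\sqrt{L^2+\|\theta\|^2}$.

On the first dataset, $\theta_{min}=\eta Z/p$ with $Z\sim\mathcal N(0,I)$. At this point,
$$\nabla g=\frac{\theta_{min}}{\sqrt{1+\|\theta_{min}\|^2/L^2}}.$$
As $p\to\infty$, we have $\|Z\|^2/p\to1$ and $\|\theta_{min}\|\to0$ in probability. Therefore
$$\log\frac{\phi(Z)}{\phi(Z+\nabla g)}=\langle Z,\nabla g\rangle+\tfrac12\|\nabla g\|^2\longrightarrow\eta>\epsilon_3$$
in probability. The required bound thus fails with probability tending to one.
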